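# THE RESTRICTED ISOMETRY PROPERTY IN ANY BASIS FOR OSCILLATING NONLINEAR NETWORKS, WITH A SEPARATION FROM LINEAR SEQUENCE MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear Echo State Networks can stably store a $K$-sparse sequence of length $N$ in far fewer than $N$ nodes, but the known guarantees need a sparsity basis that is incoherent with sinusoids. We show that no choice of linear weights removes this obstruction for the cosine basis, and that oscillating nonlinear networks remove it for every basis. Any linear network, and any differentiable network started at an equilibrium, needs at least $(1-C\delta/K)N-2$ nodes to satisfy the Restricted Isometry Property (RIP) with conditioning $\delta\le 1/2$ in the cosine basis. In contrast, fix $\delta$ and any orthonormal basis. An untrained random residual network of oscillators and high-gain sinusoidal nodes satisfies the RIP with high probability using $O(K\log(eN/K))$ nodes, provided the input is weakly coupled and $K\gtrsim\log N\log\log N$. This order is optimal among all encoders. With coupling of order one and any $K$, $O(K\log^2N)$ nodes give a bi-Lipschitz embedding. With designed weights of polynomial size and a random initial state, sigmoid and ReLU networks attain the optimal order for every $K$. All results concern bounded inputs of finite length and noise-free dynamics.

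***Index Terms***— Compressed Sensing, Nonlinear Echo State Networks, Sequence Memory, Oscillations

## 1. INTRODUCTION

A recurrent network can use its past inputs only to the extent that its present state distinguishes them. For unstructured inputs, the resulting Short Term Memory (STM) capacity is at most the number of nodes $M$ [1, 2]. Ganguli and Sompolinsky [3] argued, from an approximation of the dynamics, that sparse inputs can be remembered for longer.

Yap, Charles and Rozell [4] brought the Restricted Isometry Property (RIP) of Compressed Sensing (CS) to this problem. For a linear orthogonal network with uniformly random eigenvalues, they showed that $M\gtrsim K\mu^2(\Psi)\log^4N$ nodes stably embed all length-$N$ sequences that are $K$-sparse in a basis $\Psi$. Here $\mu(\Psi)$ is the coherence of $\Psi$ with sinusoids. The theory was developed further in [5, 6]. For the canonical basis, the Fourier sampling theorem of [7] lowers the count to $O(K\log(2K)\log(eN/K))$.

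These results have two limitations. They give nothing for sums of a few tones, since the discrete cosine transform (DCT) basis has $\mu^2\asymp N$, and recovery does break down for this basis in the simulations of [4–6]. They also discard the activation function, and nonlinearity is usually regarded as a cost to memory [1, 8].

In this paper, we show that the first limitation is a consequence of the second. For fixed conditioning we prove the following.

- **Linear networks cannot compress tones.** Whatever its weights, a linear network needs $N-O(N/K)$ nodes for the RIP in the DCT basis. So does a differentiable network started at rest (Theorem 4.1).
- **A random oscillating network is optimal in any fixed basis.** With sinusoidal nodes, polynomially large gain, weak input coupling and $K\gtrsim\log N\log\log N$, it needs $O(K\log(eN/K))$ nodes (Theorem 5.1). With coupling of order one and any $K$, $O(K\log^2N)$ nodes give a bi-Lipschitz embedding (Theorem 5.2).
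- **Standard activations also suffice.** Sigmoid and ReLU networks with designed weights and a random initial state attain $O(K\log(eN/K))$ for every $K$ (Theorem 6.1).

None of these constructions depends on the basis. For a fixed, sufficiently large number of tones, nonlinearity therefore raises the capacity from linear to exponential in $M$.

## 2. NONLINEAR NETWORKS AND SHORT TERM MEMORY

A network is a recursion $x[n]=\Gamma(x[n-1],s[n])$ in $\mathbb R^M$, driven by inputs $s[1],\dots,s[N]\in[-1,1]$. Its initial state does not depend on the input. We write $\Phi(s)=x[N]$. The usual Echo State Network (ESN), with a bias, has the form

$$x[n]=f(Wx[n-1]+zs[n]+b),\tag{1}$$

where $f$ acts on each component. A residual ESN [9] has the form

$$x[n]=Ox[n-1]+f(Wx[n-1]+zs[n]+b)\tag{2}$$

with $O$ orthogonal. In (2) we take $f=\sin$, an activation used in optoelectronic reservoirs [10]. Like the orthogonal networks of [4], the networks that we construct do not forget their initial state.

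Several of our ingredients come from elsewhere. Modulating a signal by pseudorandom waveforms and then integrating is the principle of the random demodulator and of spread-spectrum CS [11, 12]. There the waveforms are supplied externally. Here the network has to generate them, and the nodes that do so count towards $M$. The closest neural construction that we know is that of Hitron, Musco and Parter [13]. They implement general linear sketches in spiking networks, but the index of each update is supplied on one of $N$ input neurons.

Our sinusoidal nodes are random Fourier features [14] of an oscillator state. Separating a few large rows of a random matrix from the rest is a standard device [15], and Lecué and Mendelson [16] showed that few moments suffice for sparse recovery. Section 6 uses polynomial hashing [17], norm estimation under limited independence [18], and bit extraction [19].

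## 3. THE RESTRICTED ISOMETRY PROPERTY

Throughout, $N\ge3$, $1\le K\le N$, $0<\delta\le1/2$, and

$$\lambda=\log(eN/K).$$

The basis $\Psi$ is a real orthogonal matrix, and $\Sigma_K$ is the set of $s$ for which $\Psi^Ts$ has at most $K$ nonzero entries. Unmarked norms are Euclidean. The letters $C,c$ denote positive absolute constants that may change from line to line.

A network satisfies RIP-$(2K,\delta)$ in $\Psi$ if, for some scale $\gamma>0$,

$$(1-\delta)\|s-s'\|^2\le\gamma^{-2}\|\Phi(s)-\Phi(s')\|^2\le(1+\delta)\|s-s'\|^2\tag{3}$$

for all $s,s'\in\Sigma_K\cap[-1,1]^N$. When $\Phi(s)=\gamma As$, this is the usual RIP of order $2K$ for the matrix $A\Psi$.

**Theorem 3.1** (Candès [20]). *Suppose $A\Psi$ satisfies RIP-$(2K,1/4)$ and $\|y-As\|\le\epsilon$. Then any minimizer $\hat s$ of $\|\Psi^T\hat s\|_1$ subject to $\|y-A\hat s\|\le\epsilon$ obeys*

$$\|\hat s-s\|\le\alpha\epsilon+\beta K^{-1/2}\min_{s'\in\Sigma_K}\|\Psi^T(s-s')\|_1,$$

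*where $\alpha,\beta$ are absolute constants.*

Two of our networks will satisfy, for some matrix $A$,

$$\|\Phi(s)-\Phi(s')-\gamma A(s-s')\|\le\eta\gamma\|s-s'\|\quad\text{for all }s,s'\in[-1,1]^N.\tag{4}$$

If $A\Psi$ satisfies RIP-$(2K,\delta/2)$ and $\eta\le\delta/8$, then (3) follows from the triangle inequality.

If also $\alpha\eta\le1/2$, recovery is tractable. The remainder $E(s)=\gamma^{-1}(\Phi(s)-\Phi(0))-As$ is $\eta$-Lipschitz on the cube. Suppose that $s\in\Sigma_K$, that we read a state $x$ within $\gamma\epsilon$ of $\Phi(s)$, and that we have an estimate $\hat s$ in the cube with error at most $\varrho$. Then $\gamma^{-1}(x-\Phi(0))-E(\hat s)$ is within $\eta\varrho+\epsilon$ of $As$. Theorem 3.1, followed by clipping to the cube, gives a new estimate with error at most $\varrho/2+\alpha\epsilon$. Starting from $\hat s=0$, the error bound converges geometrically to $2\alpha\epsilon$.

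The standard volume argument shows that **every map satisfying (3) has**

$$M\ge cK\lambda.\tag{5}$$

Indeed, the unit ball contains a $\frac12$-separated subset of $\Sigma_K$ with at least $\max\{2^K,(N/4K)^{K/2}\}$ points. The first count comes from a single subspace. The second comes from $K$-element supports with pairwise intersections smaller than $K/2$ [21, Lemma 10.12]. Under $\gamma^{-1}\Phi$ these points remain $\frac13$-separated and lie in a ball of radius $2$, so there are at most $13^M$ of them.

We use two more standard facts [22, Sections 2.8, 4.2 and 4.4]. The first is Bernstein's inequality. If $Y_1,\dots,Y_m$ are independent and $(\mathbb E|Y_r|^j)^{1/j}\le C\sqrt j$ for all $j\ge1$, then

$$\mathbb P\Big(\Big|\frac1m\sum_r(Y_r^2-\mathbb EY_r^2)\Big|>t\Big)\le2e^{-cm\min(t,t^2)}.\tag{6}$$

The second is that the unit sphere of $\mathbb R^d$ has a $\frac14$-net with at most $9^d$ points, and such nets determine the norms of bilinear and quadratic forms within a factor of $2$. Hence there is a set $\mathcal N$ of at most $e^{C_0K\lambda}$ unit vectors in $\Sigma_{2K}$ such that

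$$\max_{s\in\mathcal N}\big|\|As\|^2-1\big|\le\delta/4\quad\Longrightarrow\quad A\Psi\text{ satisfies RIP-}(2K,\delta/2).\tag{7}$$

## 4. RIP FOR LINEAR AND RESTING NETWORKS

Let $x^\circ[n]$ be the trajectory under zero input. Call the network *$P$-periodic* if $\Gamma$ is differentiable at every $(x^\circ[n],0)$ and these derivatives repeat with period $P$. Every linear network is $1$-periodic. So is every differentiable network started at an equilibrium, such as a tanh ESN with the Echo State Property that has fully relaxed before the stimulus arrives.

Let $J$ be the derivative of $\Phi$ at $0$. Then $Js=y[N]$, where

$$y[n]=W_ny[n-1]+z_ns[n],\qquad y[0]=0,$$

and $(W_n,z_n)$ has period $P$. Identify $s\in\mathbb C^N$ with the polynomial $\sum_ns[n]t^{n-1}$. Put $T=W_P\cdots W_1$ and $g(t)=\det(I-tT)$. We claim that

$$v(t)\,g(t^P)\,r(t^P)\in\ker J\tag{8}$$

whenever $\deg v<2P$, $\deg r\le d$ and $(M+d+2)P\le N$.

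To see this, write $gr=\sum_jc_jt^j$, and let $y_*$ be the response to $v$ at time $2P$. The response to the input in (8) at time $(M+d+2)P$ is $\sum_jc_jT^{M+d-j}y_*$. The polynomial $\sum_jc_jt^{M+d-j}$ is a multiple of the characteristic polynomial of $T$, so this response is zero. No input arrives afterwards.

An invisible input thus stays invisible after filtering by $r$. A narrow-band filter will make it nearly sparse in the DCT basis, whose vectors are

$$\psi_j[n]=\alpha_j\cos\big(\pi j(n-\tfrac12)/N\big),\qquad0\le j<N,$$

with $\alpha_0=\sqrt{1/N}$ and $\alpha_j=\sqrt{2/N}$ otherwise.

**Theorem 4.1.** *If a $P$-periodic network with $M$ nodes satisfies RIP-$(2K,\delta)$ in the DCT basis, then*

$$P(M+2)\ge(1-C\delta/K)\,N.$$

*Proof.* Applying (3) to inputs that tend to zero shows that $\gamma^{-1}J\Psi$ satisfies RIP-$(2K,\delta)$. Let $h\in\ker J$, possibly complex. Split $\Psi^Th$ into blocks $a_1,a_2,\dots$ of $K$ entries, in order of decreasing magnitude. The RIP gives

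$$0=\gamma^{-2}\|Jh\|^2\ge\|h\|^2-\delta\Big(\sum_j\|a_j\|\Big)^2,$$

and $\sum_j\|a_j\|\le\|h\|+\|\Psi^Th\|_1/\sqrt K$. Since $\delta\le1/2$,

$$\|h\|^2\le\frac{12\delta}K\|\Psi^Th\|_1^2.\tag{9}$$

Let $k=\lfloor(N/P-M)/2\rfloor$. If $k<1$ there is nothing to prove. Otherwise define

$$E_k(t)=\frac{1+t+\dots+t^{k-1}}k,\qquad F_k(\omega)=|E_k(e^{i\omega})|^2,$$

and write $\langle\cdot\rangle$ for the mean over the circle. The trigonometric polynomial $F_P$ has degree $P-1$ and mean $1/P$, and it is at least $4/\pi^2$ for $|\omega|\le\pi/P$. Thus, for every trigonometric polynomial $G\ge0$,

$$\langle F_P(\omega)G(P\omega)\rangle=\frac{\langle G\rangle}P,\qquad\langle F_P(\omega)^2G(P\omega)\rangle\ge\frac{c\langle G\rangle}P.\tag{10}$$

By (8), for each $\theta$ the kernel contains the nonzero vector

$$h_\theta(t)=E_P(t)^2\,g(t^P)\,E_k(e^{-i\theta}t^P)^2.$$

Its modulus at $e^{i\omega}$ is $F_P(\omega)|g(e^{iP\omega})|F_k(P\omega-\theta)$. Since $\langle F_k^2\rangle\ge c/k$, (10) shows that the mean of $\|h_\theta\|^2$ over $\theta$ is at least $c\|g\|^2/(Pk)$.

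Let $\operatorname{avg}$ denote the average over the $2N$ points $\omega=\pi j/N$, $-N<j\le N$. It agrees with $\langle\cdot\rangle$ on trigonometric polynomials of degree less than $2N$. Writing cosines as exponentials gives $\|\Psi^Th\|_1\le2\sqrt N\operatorname{avg}|h(e^{i\omega})|$. By Cauchy–Schwarz and (10),

$$\begin{aligned}\|\Psi^Th_\theta\|_1^2&\le4N\operatorname{avg}\big[F_P(\omega)F_k(P\omega-\theta)\big]\operatorname{avg}\big[F_P(\omega)F_k(P\omega-\theta)|g(e^{iP\omega})|^2\big]\\&=\frac{4N}{P^2k}\big\langle F_k(\omega-\theta)|g(e^{i\omega})|^2\big\rangle.\end{aligned}$$

The mean of the right side over $\theta$ is $4N\|g\|^2/(Pk)^2$. Some $\theta$ therefore has

$$\|\Psi^Th_\theta\|_1^2\le\frac{CN}{Pk}\|h_\theta\|^2.$$

With (9), this gives $Pk\le C\delta N/K$. Finally, $N-P(M+2)\le2Pk$. ∎

We make three observations. First, for $P=1$ the theorem is sharp up to the constants. A unit vector with $2K$ nonzero DCT coefficients has $s[n]^2\le4K/N$. So a delay line that drops the oldest $\lfloor\delta N/4K\rfloor$ samples already satisfies the RIP.

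Second, the failure is exponentially severe. If $P=1$ and $M\le N/2$, some unit vector $s\in\Sigma_K$ has

$$\|Js\|\le Ce^{-cK}\|J\|.$$

To prove this, put $\ell=\lfloor(K-1)/16\rfloor$, which we may assume is at least $4$, and put $k=\lfloor N/2\ell\rfloor$. Let $\theta\in[0,\pi]$ maximize $|g(e^{i\theta})|$. By (8), $h(t)=g(t)E_k(e^{-i\theta}t)^\ell$ lies in $\ker J$. We have $|g(e^{i\theta})|=|h(e^{i\theta})|\le\sqrt N\|h\|$, and $|E_k(e^{i\omega})|\le\pi/(k|\omega|)$ for $|\omega|\le\pi$. So a DCT coefficient whose index is at distance $d$ from $N\theta/\pi$ has modulus at most $\sqrt2(4\ell/d)^\ell\|h\|$. At most $K$ indices have $d\le8\ell$, and the other coefficients have total norm at most $6\cdot2^{-\ell}\|h\|$. Discard those, take the real or imaginary part, and normalize.

Third, a short limit cycle does not help. For large $K$, the period must be at least of order $N/M$. This suggests using ongoing activity that does not repeat quickly.

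## 5. RIP FOR RANDOM OSCILLATING NETWORKS

We consider the residual network (2) with $f=\sin$ and state $x=(u,v)\in\mathbb R^{2L}\times\mathbb R^m$:

$$u[n]=Vu[n-1],\qquad v[n]=v[n-1]+\sin\big(Gu[n-1]+b+a\,s[n]\mathbf 1\big).\tag{11}$$

It has $M=2L+m$ nodes. The matrix $V$ is orthogonal with eigenvalues $e^{\pm i\omega_l}$, where $\omega_1,\dots,\omega_L$ are independent and uniform. The initial state $u[0]$ has a unit component in each invariant plane, and $v[0]=0$. Thus $u$ is the linear reservoir of [4, 5], left to run freely. The entries of $G$ are independent $N(0,\sigma^2)$, and those of $b$ are independent and uniform on $[0,2\pi)$. The three objects $V,G,b$ are independent, and $a>0$ is the input coupling.

With $\theta_{r,n}=(Gu[n-1]+b)_r$, iterating (11) gives

$$v_r[N]=\sum_{n=1}^N\sin(\theta_{r,n}+as[n]).$$

For small $a$, the network therefore acts through the matrix $A_{r,n}=\sqrt{2/m}\cos\theta_{r,n}$, padded with zero rows for $u$.

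**Theorem 5.1.** *Fix any basis $\Psi$. Suppose that*

$$m\ge C\delta^{-2}K\lambda,\qquad L\ge CK\lambda,\qquad\sigma\ge M^2,\qquad K\ge\log N\log m,$$

*and $a\le\delta/(12\sqrt N)$. With probability at least $1-O(N^{-1})$, the matrix $A\Psi$ satisfies RIP-$(2K,\delta/2)$ and the network (11) satisfies RIP-$(2K,\delta)$ in $\Psi$. Moreover, (4) holds with $\gamma=a\sqrt{m/2}$ and $\eta=a\sqrt{2N}$.*

**Theorem 5.2.** *Fix any basis $\Psi$, any $K$, and any coupling $0<a\le2$. Suppose that*

$$m\ge C\delta^{-2}K\log(N/\delta),\qquad L\ge CK\log(Nm)\log N,\qquad\sigma\ge M^2.$$

*With probability at least $1-O(N^{-1})$, all $s,s'\in\Sigma_K\cap[-1,1]^N$ satisfy*

$$(1-\delta)\|e^{ias}-e^{ias'}\|^2\le\frac2m\|\Phi(s)-\Phi(s')\|^2\le(1+\delta)\|e^{ias}-e^{ias'}\|^2,$$

*where the exponentials are taken entrywise.*

The proofs rest on two lemmas. The first shows that the phases in each row imitate independent phases up to $k$ moments. For a unit vector $\zeta\in\mathbb C^N$, put

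$$Y_r(\zeta)=\sqrt2\,\operatorname{Re}\sum_n\zeta_ne^{i\theta_{r,n}},$$

and let $Z$ be a standard Gaussian variable.

**Lemma 5.3.** *Let $k\ge4$ be even, $L\ge2k\log_2(2e(1+N/k))$ and $\sigma\ge M^2$. With probability at least $1-2^{-L/2}$, the matrix $V$ has the following property. Conditionally on $V$, for every unit $\zeta$, the variables $Y_r(\zeta)$ are independent and symmetric, and*

$$|\mathbb EY_r^2-1|\le1/m,\qquad\mathbb EY_r^j\le\mathbb E(2Z)^j\quad\text{for even }j\le k.\tag{12}$$

*Proof.* Let $\kappa\in\mathbb Z^N$ be nonzero with $\|\kappa\|_1\le k$, and view it as a polynomial. Its leading coefficient is a nonzero integer, so Jensen's formula gives $\langle\log|\kappa(e^{i\omega})|\rangle\ge0$. Also $|\kappa(e^{i\omega})|\le k$. Hence $|\kappa(e^{i\omega})|<1/k$ on at most half of the circle. It follows that

$$\Big\|\sum_n\kappa_nu[n-1]\Big\|^2=\sum_{l=1}^L|\kappa(e^{i\omega_l})|^2\ge k^{-2}$$

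except with probability $2^{-L}$. The number of such $\kappa$ is at most $2^k\binom{N+k}k\le2^{L/2}$. Fix a $V$ for which the inequality holds for all of them. The Gaussian characteristic function then gives

$$\Big|\mathbb E\exp\Big(i\sum_n\kappa_n\theta_{r,n}\Big)\Big|\le e^{-\sigma^2/2k^2}.$$

For $j\le k$, the power $Y_r^j$ is a trigonometric polynomial in $(\theta_{r,n})_n$. Its frequencies have $\ell_1$ norm at most $k$, and its coefficients have absolute sum at most $(2N)^{k/2}$. So $\mathbb EY_r^j$ differs from its value for independent uniform phases by at most

$$(2N)^{k/2}e^{-\sigma^2/2k^2}\le1/m.$$

Here we used that both $k$ and $\log 2N$ are at most $L\le M/2$.

For independent uniform phases, $Y_r$ has variance $1$ and is a sum of independent symmetric terms bounded by $\sqrt2|\zeta_n|$. Its even moments are then at most those of $\sqrt2Z$, and (12) follows. The variables $Y_r$ are independent because the rows of $(G,b)$ are. They are symmetric because $b_r+\pi$ and $b_r$ have the same law modulo $2\pi$. ∎

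From now on we condition on such a $V$. Put $\tau=2e\sqrt k$, and call row $r$ *large* for $\zeta$ if $|Y_r(\zeta)|>\tau$.

**Lemma 5.4.** *Suppose also that $k\ge2\log m$ and $m\ge C\delta^{-2}$, and fix a unit $\zeta$.*

*(a) For every unit $w\in\mathbb R^m$, we have $\mathbb P(|\sum_rw_rY_r|>\tau)\le e^{-k}$.*

*(b) For every integer $\ell\ge1$, with probability at least $1-(me^{-k})^\ell-2e^{-c\delta^2m}$, fewer than $\ell$ rows are large and*

$$\Big|\frac1m\sum_{r\text{ not large}}Y_r^2-1\Big|\le\frac\delta8.$$

*Proof.* Expand the $k$th power of $\sum_rw_rY_r$. Odd moments vanish and even moments are bounded by (12), so the expectation is at most $\mathbb E(2Z)^k\le(2\sqrt k)^k$. Markov's inequality gives (a).

In particular, each row is large with probability at most $e^{-k}$. By independence, at least $\ell$ rows are large with probability at most $(me^{-k})^\ell$.

Let $\tilde Y_r=Y_r\mathbf 1\{|Y_r|\le\tau\}$. Then $(\mathbb E|\tilde Y_r|^j)^{1/j}\le C\sqrt j$ for all $j$, by (12) when $j\le k$ and by the truncation when $j>k$. Moreover,

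$$|\mathbb E\tilde Y_r^2-1|\le1/m+(\mathbb EY_r^4)^{1/2}e^{-k/2}\le C/m\le\delta/16.$$

Apply (6) with $t=\delta/16$. ∎

To exclude large rows on all of $\mathcal N$ by a union bound, we would need $k\asymp K\lambda$. This would cost another logarithmic factor in $L$. To reach the optimal order we take only $k\asymp K$, allow about $\lambda$ large rows, and control those rows separately.

*Proof of Theorem 5.1.* By the mean value theorem, each memory coordinate of $\Phi(s)-\Phi(s')-\gamma A(s-s')$ has modulus at most $a^2\|s-s'\|_1$. This gives (4) with $\eta=a\sqrt{2N}\le\delta/8$. It remains to verify the left side of (7).

Let $k=2\lceil C_1K\rceil$, with $C_1$ a large absolute constant. Both lemmas apply once the constant in the theorem is large compared with $C_1$. Put

$$\ell=\lceil\lambda\rceil,\qquad K'=\lceil K/\lambda\rceil,\qquad X=\sqrt mA\Psi.$$

The hypothesis $K\ge\log N\log m$ gives $\lambda\log m\le2K$ and $K'\le3K/\lambda$. Therefore

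$$\ell\log(9m)+K'\log(9eN/K')\le CK,$$

with $C$ independent of $C_1$. The left side bounds the logarithm of the number of pairs of net points needed to test all $\ell\times K'$ submatrices of $X$. By Lemma 5.4(a), with probability at least $1-e^{-K}$ all these submatrices have norm at most $2\tau$.

A support of size $2K$ splits into at most $3\lambda$ sets of size at most $K'$. By Cauchy–Schwarz, every unit $s\in\Sigma_{2K}$ and every set $I$ of at most $\ell$ rows then satisfy

$$\sum_{r\in I}Y_r(s)^2\le12\lambda\tau^2\le CC_1K\lambda\le\delta m/8.\tag{13}$$

Next apply Lemma 5.4(b) to every $s\in\mathcal N$. The total failure probability is at most

$$e^{C_0K\lambda}\big(e^{-k\ell/2}+2e^{-c\delta^2m}\big)\le3e^{-K}.$$

For each $s\in\mathcal N$, the rows that are not large contribute $1\pm\delta/8$ to $\|As\|^2$. By (13), the large rows contribute at most $\delta/8$. Thus (7) applies. Since $K\ge\log N$, the failure probabilities sum to $O(N^{-1})$. ∎

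*Proof of Theorem 5.2.* Extend $Y_r$ to a real-linear function on $\mathbb C^N$, and put $\Lambda\zeta=m^{-1/2}(Y_r(\zeta))_r$. Then $\|\Lambda\zeta\|\le\sqrt{2N}\|\zeta\|$, and

$$\frac2m\|\Phi(s)-\Phi(s')\|^2=\|\Lambda\zeta\|^2\quad\text{for}\quad\zeta=-i(e^{ias}-e^{ias'}).$$

For $s\ne s'$, write $\bar s=(s+s')/2$, $\Delta=s-s'$ and $d=\Delta/\|\Delta\|$. With $\operatorname{sinc}t=(\sin t)/t$,

$$\zeta_n=a\|\Delta\|\,e^{ia\bar s_n}\operatorname{sinc}(a\Delta_n/2)\,d_n,\qquad\operatorname{sinc}(a\Delta_n/2)\ge\operatorname{sinc}2>0.4.$$

So $\zeta/\|\zeta\|$ is a $C$-Lipschitz function of $(\bar s,\Delta,d)$. For each of at most $N^{2K}$ pairs of supports, this triple lies in a ball of radius $3\sqrt N$ and dimension at most $6K$. The set of all $\zeta/\|\zeta\|$ therefore has a net of mesh $\delta/(10\sqrt{2N})$ with at most $(N/\delta)^{CK}$ points.

Take $k=2\lceil C_1K\log(Nm)\rceil$ and apply Lemmas 5.3 and 5.4(b) with $\ell=1$. With probability $1-O(N^{-1})$, every net point $\zeta'$ has $|\|\Lambda\zeta'\|^2-1|\le\delta/8$. Every $\zeta$ above then has

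$$\big|\|\Lambda\zeta\|/\|\zeta\|-1\big|\le\delta/8+\delta/10,$$

and squaring finishes the proof. ∎

Two points deserve comment. First, for fixed $\delta$ and the smallest admissible $m$, the condition $K\ge\log N\log m$ holds once $K\gtrsim\log N\log\log N$. The RIP of one order implies the RIP of all lower orders. So for every $K$, Theorem 5.1 gives

$$M=O\big(K\log(eN/K)+\log^2N\log\log N\big),$$

which matches (5) whenever the first term dominates.

Second, we have $(\sin a)\|s-s'\|\le\|e^{ias}-e^{ias'}\|\le a\|s-s'\|$. Theorem 5.2 thus gives a bi-Lipschitz embedding even at $a=2$, where the response to the input is far from linear. For $a\le\sqrt\delta$ it gives (3) with conditioning $2\delta$.

## 6. RIP FOR SIGMOID NETWORKS

We now return to the form (1). By a *sigmoid* we mean a Lipschitz function $f$ that has distinct limits $f_\pm$ at $\pm\infty$, satisfies $|f'(t)|=O(t^{-2})$ almost everywhere, and is $C^2$ with nonzero derivative near some point. Examples are tanh, the logistic function, and $\operatorname{clip}(t)=\max(-1,\min(1,t))$. In this section, constants may depend on $f$.

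**Theorem 6.1.** *Let $f$ be a sigmoid or the ReLU, let $m\ge\log N$ be an integer, and let $0<\eta<1$. There is a network (1) with $M\le Cm$ nodes, deterministic weights and biases of size at most $C(Nm/\eta)^C$, and a random initial state, with the following properties.*

*It satisfies (4) with $\gamma\ge c\eta/N^3$ and a matrix $A$ determined by the initial state. For any fixed $\Psi,K,\delta$ with $m\ge C\delta^{-2}K\lambda$, the matrix $A\Psi$ satisfies RIP-$(2K,\delta/2)$ with probability at least $1-Ce^{-c\delta^2m}$. In that event, if $\eta\le\delta/8$, the network satisfies RIP-$(2K,\delta)$ in $\Psi$.*

*Proof.* The main task is to produce $m$ pseudorandom signs per time step with only $O(m)$ nodes. We do this by long division, which uses $O(\log Nm)$ nodes per integer and yields a proportional number of signs.

*Step 1: an ideal oscillator.* Put $B=\lceil\log_2(Nm)\rceil$, $w=\lceil m/B\rceil$ and $p=w\lceil2m/w\rceil$. Choose a prime $q$ between $2^B(N+B)w$ and twice this number, and put $D=\lceil\log_2(pq)\rceil$. Then $2m\le p\le3m\le q$ and $Dw\le Cm$.

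Let $y_t\in\{0,\dots,q-1\}$, for $t\in\mathbb Z$, be the values of a uniformly random polynomial of degree less than $p$ over $\mathbb F_q$. Any $p$ of these *words* with indices distinct modulo $q$ are independent and uniform. By Lagrange interpolation, there are fixed integers $0\le c_{ij}<q$ such that, for all $t$,

$$y_{t+2Dw+p+i}\equiv\sum_{j=0}^{p-1}c_{ij}y_{t+j}\pmod q,\qquad0\le i<w.$$

Let $T_1,\dots,T_{2D}$ be the list $2^{D-1}q,\dots,2q,q,\ 2^{D-1},\dots,2,1$. The oscillator has a buffer $u_0,\dots,u_{p-1}$ and $w$ lanes. Lane $i$ has remainders $\rho_\ell$ and bits $\beta_\ell$ for $1\le\ell\le2D$, and partial sums $\pi_\ell$ for $D<\ell\le2D$. All nodes update simultaneously:

$$\begin{aligned}&\rho_1\leftarrow\textstyle\sum_jc_{ij}u_j,&&\rho_{\ell+1}\leftarrow\rho_\ell-T_\ell\beta_\ell,\\&\pi_{D+1}\leftarrow0,&&\pi_{\ell+1}\leftarrow\pi_\ell+T_\ell\beta_\ell,\\&u_j\leftarrow u_{j+w}\quad(j<p-w),&&u_{p-w+i}\leftarrow\pi_{2D}+\beta_{2D}.\end{aligned}$$

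The bit $\beta_\ell$ becomes $1$ if the value being assigned to $\rho_\ell$ is at least $T_\ell$, and $0$ otherwise.

A sum entering a lane is less than $pq^2\le2^Dq$. The first $D$ stages reduce it modulo $q$. The last $D$ stages extract the binary digits of the result and reassemble them. So there is a trajectory with $u_j[n]=y_{nw+j}$, on which stage $\ell$ of lane $i$ at time $n$ handles the word with index $(n-\ell+2D)w+p+i$. We start on this trajectory.

Select $m$ of the $Bw$ bit nodes in the last $B$ stages, and call them $\beta^{(r)}$. Put $\xi_r[n]=2\beta^{(r)}[n-1]-1$ for $1\le n\le N$. These signs come from distinct digits among the $B$ lowest digits of at most $(N+B)w$ consecutive words.

*Step 2: realizing the oscillator.* Let $f$ be a sigmoid. After an affine change of variables common to all nodes, we may assume $f(0)=0$ and $f'(0)=1$. Then $|f'(t)-1|\le C|t|$ almost everywhere, and $|f(\pm t)-f_\pm|\le C/t$ for $t>0$.

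Fix a small $\varepsilon$ and put $\kappa=c\varepsilon/(pq^2)^2$. A node of type $u$, $\rho$ or $\pi$ that is assigned the value $t$ holds $f(\kappa t)$, and is read after division by $\kappa$. For $|t|\le pq^2+1$, this adds an error of at most $\varepsilon$. A bit node that compares $t$ with $T$ holds $x=f((t-T+\frac12)/\kappa)$, and is read as $(x-f_-)/(f_+-f_-)$. The reading is within $\varepsilon$ of the correct bit whenever $t$ is within $1/4$ of its ideal integer value. All readings are affine, so these updates have the form (1).

Errors do not accumulate, because every feedback cycle passes through a bit node. The other nodes form an acyclic graph, ordered as $\pi\to u\to\rho$. Its paths have at most $3D+p$ nodes. Only the update of $\rho_1$ amplifies errors, by a factor of at most $pq$, and bits enter with coefficients at most $T_1$. If all earlier bits were read within $\varepsilon$, every assigned value therefore has error at most

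$$(3D+p+1)\,pq\,(1+T_1)\,\varepsilon.$$

This is below $1/4$ for $\varepsilon\le(Nm)^{-C}$. By induction, the readings $\hat\beta^{(r)}$ are within $\varepsilon$ of the ideal bits at all times.

*Step 3: gating and storage.* For each $r$, add two gates

$$g_r^+[n]=f\Big(\frac{\gamma s[n]}{\sqrt m}-H\big(1-\hat\beta^{(r)}[n-1]\big)\Big),\qquad g_r^-[n]=f\Big(\frac{\gamma s[n]}{\sqrt m}-H\hat\beta^{(r)}[n-1]\Big).$$

Add also two copies $\bar g_r^\pm$ that omit the input term, and a memory node

$$v_r[n]=f\big(v_r[n-1]+(g_r^+-\bar g_r^+-g_r^-+\bar g_r^-)[n-1]\big).$$

These nodes start at zero. Choose $H=CN/\eta$, $\gamma=c\eta/N^3$ and $\varepsilon=\min\{(Nm)^{-C},c\eta/(HN)\}$.

At each time, one gate of each pair is open, meaning that its argument is near zero. Difference quotients of $f$ are $1+O(\gamma+H\varepsilon)$ at the open gate and $O(H^{-2})$ at the closed one. The gates therefore add at most $2\gamma$ per step to the argument of a memory node. Since $|f(t)|\le|t|(1+C|t|)$ and $\gamma N^2$ is small, induction bounds that argument by $4\gamma N$ up to time $N$. Products of up to $N$ difference quotients at a memory node are thus $1+O(\gamma N^2)$.

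For two inputs with difference $\Delta$, the final values of $v_r$ consequently differ by

$$\frac\gamma{\sqrt m}\sum_{n<N}\Big(\xi_r[n]+O(\gamma N^2+H\varepsilon+H^{-2})\Big)\Delta[n].$$

The final gate values differ by $\gamma\Delta[N]/\sqrt m$ times $1$ if open and $0$ if closed, up to the same error in this factor. No other node depends on the input.

Define $As$ to equal $m^{-1/2}\sum_{n<N}\xi_r[n]s[n]$ at $v_r$, to equal $m^{-1/2}s[N]$ at each of the $m$ open gates, and to vanish elsewhere. Then (4) holds, because $C\sqrt N(\gamma N^2+H\varepsilon+H^{-2})\le\eta$.

For the ReLU, build the network for $f=\operatorname{clip}$ and replace each node by two, using

$$\operatorname{clip}(t)=\operatorname{ReLU}(t+1)-\operatorname{ReLU}(t-1)-1.$$

Every input-dependent node has $t\le1$, so distances between states are unchanged.

*Step 4: concentration.* For a fixed unit vector $s$, the quantity $Q=\|As\|^2-1$ is a quadratic polynomial in the signs. For even $j\le m$, each monomial of $Q^j$ involves at most $p$ words. So $\mathbb EQ^j$ is the same as for fully independent words.

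The $B$ lowest digits of a uniform word take each value with probability at most $2^{-B}(1+2^B/q)$. Since $(1+2^B/q)^{(N+B)w}\le e$, the moment $\mathbb EQ^j$ is at most $e$ times its value for independent fair signs. Integrating (6) gives

$$\mathbb EQ^j\le e\big(C\sqrt{j/m}\big)^j.$$

Taking $j=2\lfloor c\delta^2m\rfloor$ yields $\mathbb P(|Q|>\delta/4)\le Ce^{-c\delta^2m}$. A union bound over $\mathcal N$ and (7) complete the proof. ∎

## 7. CONSEQUENCES FOR STM CAPACITY

Fix $\delta$, and define the STM capacity as the largest $N$ for which $M$ nodes give RIP-$(2K,\delta)$. The table shows this capacity in the DCT basis in two regimes. In the first, $K$ is fixed and larger than an absolute constant. In the second, which is the regime of [4], the sparsity density $\rho$ is fixed. We take $M$ large, and here the constants may depend on $\delta$ and $f$.

| Network | $K$ fixed | $K=\lceil\rho N\rceil$ |
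|---|---|---|
| Linear, or differentiable and at rest | $N\le2(M+2)$ | $N\le M+2+C/\rho$ |
| Random oscillating (11), suitable $a$ and $\sigma$ | $N\ge e^{c\sqrt{M/K}}$ | $N\ge cM/(\rho\log(e/\rho))$ |
| Designed sigmoid or ReLU | $N\ge Ke^{cM/K}$ | $N\ge cM/(\rho\log(e/\rho))$ |
| Any encoder | $N\le Ke^{CM/K}$ | $N\le CM/(\rho\log(e/\rho))$ |

The rows follow from Theorem 4.1, Theorems 5.1 and 5.2, Theorem 6.1, and (5), respectively. The last three rows hold in any fixed basis. At a fixed density of tones, a linear network exceeds its own size by only a bounded number of samples. The untrained oscillating network compresses by the same order as a Gaussian measurement matrix.

## 8. CONCLUSIONS

The failure for DCT-sparse inputs seen in [4] extends to every linear network and to every differentiable network started at rest. When a network mixes its input nonlinearly with its own ongoing activity, the coherence factor disappears and the optimal order $K\log(eN/K)$ becomes attainable. We proved this for untrained sinusoidal networks with high gain, weak coupling and $K\gtrsim\log N\log\log N$, and for designed sigmoid and ReLU networks with any $K$.

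Several questions remain. We do not know whether the random network (11) attains the optimal order at polynomial gain when $K$ is very small or the coupling is of order one. We also have no tractable decoder for coupling of order one. Our sigmoid weights are designed, and it is open whether a natural random sigmoid ensemble behaves in the same way. Finally, we have not treated noise in the dynamics or inputs of infinite length.
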